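# Sharp Thresholds for Community Detection in Block Point Process Networks with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Several models for timestamped relational events run point processes between communities and hand each event to a random pair of nodes. The block Hawkes model is the main example. Node pairs in these models are dependent, and the available guarantees concern estimators that discard the timestamps. We determine how much the timestamps are worth. For *any* ergodic dynamics, unknown to the algorithm, we define two constants $\kappa$ and $J$. With $d$ events per node, a polynomial-time algorithm weakly recovers symmetric communities when $d\kappa>1$. For general communities satisfying a separation condition, a second algorithm attains misclustering error $e^{-(J-o(1))d}$. For Hawkes dynamics we prove matching converses: statistics of degree up to a constant times the number of nodes fail when $d\kappa<1$, and no estimator improves on the exponent $J$. This gives the exact recovery threshold of the block Hawkes model. In some block Hawkes models, a bounded number of timestamped events per node suffices for weak recovery, while every count-based estimator needs exponentially many events.

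## 1 Introduction

Emails, phone calls and financial trades are recorded as triplets $(i,j,t)$ listing a sender, a receiver and a time. A basic task is to divide the nodes into communities that behave alike. The data offer two kinds of evidence: who interacts with whom, and who is active at the same time.

Block point process models capture both. They generate events between pairs of communities and then choose the participating nodes at random. Examples are the Block Hawkes Model (BHM) [2] and the reciprocating Hawkes model of Blundell et al. [3]. The resulting dependence between node pairs led Arastuie, Paul and Xu [1] to introduce the Community Hawkes Independent Pairs (CHIP) model, for which they analyzed spectral clustering of the event counts. Zhao et al. [5] extended that analysis to dependent models, including the BHM. These guarantees use only the first kind of evidence. They leave open how many events are needed when the timestamps are used, and whether dependence makes the problem harder or easier.

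We answer these questions. Write $n$ for the number of nodes and $d$ for the mean number of events per node. Our main contributions are as follows. (1) For symmetric communities, we identify a Kesten–Stigum threshold $d\kappa=1$. One algorithm reaches it for every ergodic process, without knowing the process and without any mixing rate. For Hawkes processes we prove a matching low-degree lower bound. (2) For general communities, we give an algorithm with error exponent $J$, again for unknown ergodic dynamics. We prove that $J$ is information-theoretically optimal for Hawkes processes, so exact recovery has a sharp threshold at $d=(\log n)/J$. (3) We show that the dependence in the BHM is a source of information, and that aggregation can destroy essentially all of it. To our knowledge, these are the first sharp recovery results for the BHM.

## 2 Background

### 2.1 Hawkes Processes

We consider Hawkes processes whose types are the block pairs $(a,b)\in[k]^2$, using the cluster representation [6]. Immigrants of type $(a,b)$ arrive at rate $\mu_{ab}$, with $\mu=\sum_{a,b}\mu_{ab}>0$. An event of type $(a,b)$ has children of type $(a',b')$ at rate $\gamma_{ab\to a'b'}(t)\ge0$ at lag $t$. An immigrant and its descendants form a *cascade*.

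Throughout, a Hawkes process starts empty, the matrix of integrals $\int\gamma$ has spectral radius below one, and $\int e^{\epsilon t}\gamma(t)\,dt<\infty$ for some $\epsilon>0$. In the BHM, each type excites only itself, with kernel $\gamma_{ab}(t)=\alpha_{ab}e^{-\beta_{ab}t}$.

### 2.2 The Stochastic Block Model

The static stochastic block model (SBM) has two well-known thresholds. Efficient weak recovery is possible above the Kesten–Stigum threshold [7–9], and low-degree polynomials fail below it [11]. Exact recovery is governed by a Chernoff–Hellinger divergence [10]. Our constants $\kappa$ and $J$ reduce to these two quantities when the block pairs generate independent Poisson processes.

### 2.3 Related Work

Thresholds and error rates have been studied for labelled and temporal SBMs with independent node pairs [13, 14], and for models with independent constraints or hyperedges [15–17]. Sanders et al. [18] study clustering from one trajectory of a block Markov chain. For dependent Hawkes networks, the closest result is the upper bound of [5] for spectral clustering of counts. Likelihood refinement with timestamps has been found to help empirically [2, 4, 5].

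We use several existing ideas:

- self-avoiding walks evaluated by color coding [8, 11, 19];
- initialization through Grothendieck's inequality [20], followed by local refinement [10, 12];
- two-sided contexts, as in universal denoising [21];
- the queueing renewal structure of Hawkes processes [22];
- coordinate degree [17], and a hold-out reduction from detection to recovery [23].

Two observations let us apply them here. First, the node identities are independent once we condition on the entire block process, so the upper bounds need only a law of large numbers. Second, a long silence in a Hawkes process is almost always a true regeneration, so revealing such regenerations costs nothing in the lower bounds.

## 3 The Block Point Process Model

Fix $k\ge2$. The assignment $c\in[k]^n$ is uniform among those with block sizes $n_a$, where $n_a/n\to\pi_a>0$. Event $e$ has two *endpoints*, its sender $(e,1)$ and its receiver $(e,2)$. The generative process is as follows.

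1. Independently of $c$, draw a *block process* $(y_e,X_{e,1},X_{e,2})_{e\ge1}$ whose law does not depend on $n$. Here $y_e\ge0$ is the waiting time before event $e$, and $X_u\in[k]$ is the block of endpoint $u$.
2. Independently for each endpoint $u$, draw its node $V_u$ uniformly from block $X_u$.

We observe the waiting times and nodes of the first $L$ events, and set $d=2L/n$. As in [5], self-loops are allowed.

A *chunk* of width $w$ is one of the sets of events $\{1,\dots,w\},\{w+1,\dots,2w\},\dots$.

**Assumption 1 (ergodicity).** There is a two-sided stationary block process, with law $\bar P$ and expectation $\bar E$, such that for every $w$, the average of any bounded measurable function of a chunk converges almost surely to its $\bar E$-expectation.

This holds for every stationary totally ergodic process and for every Hawkes process (Lemma 2). The model is *symmetric* if $n_a=n/k$ and the law of the block process is invariant under permutations of the block names.

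### 3.1 Relation to Other Models

The model includes the BHM, and the model of [3] with a fixed number of blocks. In the BHM, a child event stays in its parent's block pair but draws new nodes. In CHIP, it stays on its parent's node pair. Section 4.3 shows how much this difference matters.

### 3.2 Estimation Procedure

In a chunk of width $w$, we *quantize* each waiting time $y$ to $\min(\lfloor2^wy\rfloor,4^w)$. When the events are split into consecutive parts, incomplete chunks are dropped.

A *rule* $W$ of width $w$ maps the quantized waiting times of a chunk to a symmetric matrix $(W_{uv})$ indexed by its endpoints, with zero diagonal and entries in $[-1,1]\cap2^{-w}\mathbb Z$. There are finitely many rules of each width, and we list them in order of width. Let $z_u\in\mathbb R^n$ be the indicator vector of $V_u$ minus $\mathbf 1/n$. The *matrix* of a collection of chunks is

$$M=\sum_{\text{chunks}}\ \sum_{u,v\in\text{chunk}}W_{uv}\,z_uz_v^\top .$$

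**Algorithm 1 (weak recovery, with parameter $0<\delta\le1$).** Set $\ell=\lceil2\log n/\log(1+\delta/4)\rceil$ and $K=\lceil8\ell/\delta\rceil$. Hold out the last $\delta/4$ fraction of the events. For each of the first $\lfloor\log n\rfloor$ rules:

1. Give the training chunks independent uniform colors in $[K]$. Let $M_j$ be the matrix of color $j$.
2. Compute $A=\sum M_{j_1}\cdots M_{j_\ell}$, summing over sequences of distinct colors.
3. Give each upper level set $U$ of each column of $A$ the score $\mathbf 1_U^\top M^{\rm test}\mathbf 1_U/(wn)$, where $M^{\rm test}$ is the matrix of the held-out chunks.

Take the set with the highest score overall. Label it 1 and its complement 2.

Dynamic programming over sets of colors computes $A$ in time $2^K\mathrm{poly}(n)$, which is polynomial for fixed $\delta$.

The *context* $\omega_u$ of an endpoint consists of its position in its chunk, the quantized waiting times of the chunk, and the blocks of all other endpoints in the chunk.

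**Algorithm 2 (optimal error, with parameters $k,w,\eta$).** Split the events into three parts, with fractions $\eta,\eta,1-2\eta$.

1. Compute an initial assignment $\tilde c$ from part 1, as in Appendix A. Let $\tilde\omega_u$ be the context with each $X_v$ replaced by $\tilde c(V_v)$.
2. Set
$$\hat P_a(\omega)=\eta+\frac{\text{fraction of endpoints in part 2 with }\tilde\omega_u=\omega,\ \tilde c(V_u)=a}{\text{fraction of nodes with }\tilde c_i=a}.$$
3. Let $nd_3$ be the number of endpoints in part 3. Assign node $i$ to the block $a$ maximizing
$$\sum_{u\in\text{part 3}:\,V_u=i}\log\hat P_a(\tilde\omega_u)-d_3\sum_\omega\hat P_a(\omega).$$

Neither algorithm fits a point process.

## 4 Theoretical Analysis of Estimators

As in [1], the misclustering error $r$ is the fraction of mislabelled nodes, minimized over permutations of the labels. Limits are as $n\to\infty$, and "with high probability" means with probability tending to one. In (1) and (2), $u$ is the sender or the receiver of event $0$, each with probability $1/2$. We write $\mathcal T$ for the $\sigma$-field of all waiting times. All proofs are in Appendix B.

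### 4.1 Analysis of Weak Recovery

Here the model is symmetric and $d$ is constant. An estimator achieves *weak recovery* if

$$\lim_{\epsilon\downarrow0}\liminf_nP(r\le1-1/k-\epsilon)=1.$$

Let $g(a,b)=(k\mathbf 1\{a=b\}-1)/(k-1)$, and define

$$\rho_{uv}=\bar E[g(X_u,X_v)\mid\mathcal T],\qquad \kappa=\bar E\sum_{v\ne u}\rho_{uv}^2\in[0,\infty].\tag{1}$$

Thus $\rho_{uv}$ is the correlation between the blocks of two endpoints, given the timestamps alone.

**Theorem 1.** *Consider a symmetric model satisfying Assumption 1. If $d\kappa>1+\delta$, then Algorithm 1 achieves weak recovery.*

In the SBM, only the other endpoint of the same event contributes to $\kappa$. Here every other event can contribute. If long memory makes $\kappa$ infinite, weak recovery is possible for every $d>0$.

For the converse, let $P_0$ be the null model with the same law of timestamps and independent uniform nodes. A statistic has *degree at most $D$* if it is a sum of terms, each depending arbitrarily on the timestamps and on at most $D$ of the $V_u$.

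**Theorem 2.** *Consider a symmetric Hawkes model.*

*(a) If $d\kappa<1$, there are $\epsilon,C>0$ such that, for large $n$, every statistic $f$ of degree at most $\epsilon n$ satisfies*
$$|Ef-E_0f|\le C\big(\sqrt{\operatorname{Var}f}+\sqrt{\operatorname{Var}_0f}\big).$$

*(b) If $\kappa>0$, a weak recovery estimator at any $d'<d$ yields, with polynomial overhead, a test of the model against $P_0$ at $d$ whose errors tend to zero.*

Theorem 2 is the standard form of evidence that $1/\kappa$ is the computational threshold. It is not a proof of hardness for all polynomial-time algorithms.

### 4.2 Analysis of the Misclustering Error

We now drop symmetry. Define

$$q_u(a)=\frac{\bar P\big(X_u=a\mid\mathcal T,(X_v)_{v\neq u}\big)}{\pi_a},$$

$$J_{ab}=\sup_{0<s<1}\bar E\big[s\,q_u(a)+(1-s)\,q_u(b)-q_u(a)^sq_u(b)^{1-s}\big],\qquad J=\min_{a\ne b}J_{ab}.\tag{2}$$

The conditioning is two-sided. An event is informative both because of what triggered it and because of what it triggers.

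Call the model *separated* if, for every $a\neq b$, there are distinct endpoints $u,v$ and a block $b'$ such that, with positive probability,

$$\bar P(X_u=a,X_v=b'\mid\mathcal T)/\pi_a\ \ne\ \bar P(X_u=b,X_v=b'\mid\mathcal T)/\pi_b .\tag{3}$$

Separation implies $J>0$, since $J_{ab}=0$ forces $q_u(a)=q_u(b)$ and hence equality in (3). A symmetric model is separated exactly when $\kappa>0$. A BHM is separated whenever each block $a$ has some $b$ with $\mu_{ab},\alpha_{ab}>0$ (Appendix B.5).

**Theorem 3.** *Consider a separated model with $d\to\infty$, and fix $\epsilon>0$.*

*(a) Under Assumption 1, for every sufficiently large $w$ and every sufficiently small $\eta$ depending on $w$, Algorithm 2 runs in polynomial time and has $r\le e^{-(J-\epsilon)d}$ with high probability.*

*(b) For a Hawkes model with $\limsup Jd/\log n<1$, every estimator has $r\ge e^{-(J+\epsilon)d}$ with high probability, even if it knows the parameters.*

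*Hence, in a separated Hawkes model, exact recovery is possible in polynomial time if $\liminf Jd/\log n>1$, and is impossible if $\limsup Jd/\log n<1$.*

### 4.3 Simplified Special Case

Consider the BHM with equal block sizes, baseline $\mu_1$ within blocks, baseline $\mu_2$ between blocks, and a common kernel with $m=\alpha/\beta\in(0,1)$. Put

$$\theta=\frac{\mu_1-\mu_2}{\mu_1+(k-1)\mu_2},\qquad \kappa_\infty=\frac{1+\theta^2}{(1-m)^2}-1.$$

Let $p_e$ be the probability, given $\mathcal T$, that events $0$ and $e$ lie in the same cascade.

**Theorem 4.** *In this model:*

*(a) $\kappa=\theta^2+(1+\theta^2)\sum_{e\ne0}\bar Ep_e^2$. We have $\theta^2<\kappa\le\kappa_\infty$, and $\kappa\to\kappa_\infty$ as $\beta\to\infty$ with $m,\mu_1,\mu_2$ fixed.*

*(b) If $k=2$ and $d\kappa_\infty<1$, no estimator achieves weak recovery.*

*(c) If $\mu_1=\mu_2$ and $\log L=o(n)$, no function of the count matrix achieves weak recovery.*

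By (a) and (b), for two blocks the threshold of Theorem 1 becomes information-theoretically sharp as the bursts become short. In the setting of (c), timestamps give weak recovery from $O(n)$ events and exact recovery from $O(n\log n)$ events.

For comparison, in CHIP with a common kernel only the immigrants carry information about $c$. They form an SBM with Kesten–Stigum point $(1-m)\theta^2d=1$. At a fixed number of events, burstiness therefore hurts in CHIP and helps in the BHM.

## 5 Conclusion

We determined the optimal error exponent and exact recovery threshold of separated block Hawkes models. For symmetric models, we gave a weak recovery threshold with a matching low-degree lower bound. The algorithms need only ergodicity of the block process.

The results have several limitations. The converses are proved only for Hawkes dynamics. The number of blocks and the law of the block process are fixed as $n$ grows. Excitation tied to individual nodes, as in [4], is not covered. Finally, the algorithms have large exponents and constants, and we have not evaluated them empirically.

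## References

1. M. Arastuie, S. Paul, K. S. Xu. CHIP: A Hawkes process model for continuous-time networks with scalable and consistent estimation. *NeurIPS*, 2020.
2. R. Junuthula, M. Haghdan, K. S. Xu, V. Devabhaktuni. The block point process model for continuous-time event-based dynamic networks. *WWW*, 2019.
3. C. Blundell, K. Heller, J. Beck. Modelling reciprocating relationships with Hawkes processes. *NIPS*, 2012.
4. H. Soliman, L. Zhao, Z. Huang, S. Paul, K. S. Xu. The multivariate community Hawkes model for dependent relational events in continuous-time networks. *ICML*, 2022.
5. L. Zhao, H. Soliman, K. S. Xu, S. Paul. Spectral clustering for dependent community Hawkes process models of temporal networks. arXiv:2505.21845.
6. A. Hawkes, D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 1974.
7. A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
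8. L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
9. E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
10. E. Abbe, C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.
11. S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*, 2017.
12. C. Gao, Z. Ma, A. Zhang, H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.
13. S. Heimlicher, M. Lelarge, L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910.
14. K. Avrachenkov, M. Dreveton, L. Leskelä. Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.
15. S. Liu, S. Mohanty, P. Raghavendra. On statistical inference when fixed points of belief propagation are unstable. arXiv:2101.10882.
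16. M. Fernandez V, L. Stephan, Y. Zhu. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.
17. D. Kunisky. Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155.
18. J. Sanders, A. Proutière, S.-Y. Yun. Clustering in block Markov chains. *Ann. Statist.*, 2020.
19. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
20. O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.
21. T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger. Universal discrete denoising: Known channel. *IEEE Trans. Inf. Theory*, 2005.
22. M. Costa, C. Graham, L. Marsalle, V. C. Tran. Renewal in Hawkes processes with self-excitation and inhibition. *Adv. Appl. Probab.*, 2020.
23. J. Ding, Y. Hua, L. Slot, D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024.

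## A Additional Details on Estimation Procedure

Let $\gamma_2(\Gamma)$ be the least $R$ such that $\Gamma_{ii'}=\langle x_i,x'_{i'}\rangle$ for vectors of squared length at most $R$. This norm and its dual $\gamma_2^*$ are given by semidefinite programs. Grothendieck's inequality states that

$$\gamma_2^*(G)\le2\max_{x,x'\in\{\pm1\}^n}x^\top Gx'.$$

A *pattern* $\tau$ specifies the quantized waiting times of a chunk and two distinct positions $u,v$ in it. Let $G^\tau_{ii'}$ be $n^2$ times the fraction of chunks in part 1 that have these waiting times and have $V_u=i$, $V_v=i'$.

Let $\hat\Gamma^\tau$ minimize $\gamma_2^*(G^\tau-\Gamma)$ subject to $\gamma_2(\Gamma)\le w$, up to additive error one. To obtain $\tilde c$, place the matrices $\hat\Gamma^\tau$ side by side and apply a constant-factor approximate $k$-means algorithm to the rows.

## B Proofs

Constants $C$ may depend on the model and on fixed parameters, but not on $n$.

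### B.1 Proof of Theorem 1

Condition on $c$ and the block process, so that the $V_u$ are independent. The training part has $d_1=(1-\delta/4)d$ endpoints per node, and $d_1\kappa>1+\delta/2$.

**A good rule.** For a rule of width $w$, summing over one chunk, put

$$\psi_1=\frac1{2w}\bar E\sum_{u,v}W_{uv}\,g(X_u,X_v),\qquad\psi_2=\frac1{2w}\bar E\sum_{u,v}W_{uv}^2 .$$

For $u\ne v$, take $W_{uv}$ to be the conditional expectation of $g(X_u,X_v)$ given the quantized waiting times of the chunk. Before rounding, $\psi_1=\psi_2=:\kappa_w$. Rounding changes each by $O(w2^{-w})$.

For all but a vanishing fraction of positions $u$, the conditioning includes any prescribed finite window around $u$, at any prescribed resolution. Jensen's inequality and martingale convergence therefore give $\liminf_w\kappa_w\ge\kappa$. So we can fix a rule with $\psi_1>0$ and

$$d_1\psi_1^2/\psi_2>1+\delta/2.\tag{4}$$

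Algorithm 1 tries this rule for all large $n$.

**Signal and noise.** Let $H$ be the space of vectors that are constant on blocks and sum to zero. Let the columns of $O$ be an orthonormal basis of $H$, and put $\Pi=OO^\top$. Write $z_u=x_u+\zeta_u$ with $x_u=Ez_u$. Then $x_u\in H$, $\zeta_u\perp H$, and $\langle x_u,x_v\rangle=(k-1)g(X_u,X_v)/n$. We have

$$M_j=OS_jO^\top+B_jO^\top+OB_j^\top+Z_j,$$

where, summing within the chunks of color $j$,

$$S_j=\sum W_{uv}O^\top x_ux_v^\top O,\qquad B_j=\sum W_{uv}\zeta_ux_v^\top O,\qquad Z_j=\sum W_{uv}\zeta_u\zeta_v^\top .$$

By Assumption 1 and symmetry, $S=\sum_jS_j$ converges to a multiple of the identity. Taking traces shows that the multiple is $d_1\psi_1$.

By Hoeffding's inequality, with high probability each color receives a $1/K$ share of any fixed bounded chunk statistic, up to $O(n^{2/3})$. Fix a coloring for which this holds for the finitely many statistics used below. Then

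$$\|S_j-S/K\|=O(n^{-1/3}),\qquad\sigma:=\max_j\|S_j\|=(1+o(1))\,d_1\psi_1/K.\tag{5}$$

Put $F=(K)_\ell\,\sigma^\ell$, where $(K)_\ell$ is the falling factorial.

**Lemma 1.** *$E\|A\|_F^2\le CF^2$, and $\|\Pi A\Pi\|\ge F/2$ with high probability.*

We prove the lemma after the theorem.

**Rounding.** For $U\subset[n]$, let $\Delta(U)=|\Pi\mathbf 1_U|^2/n$. This is the variance, over blocks, of the fraction of the block that lies in $U$.

With probability at least $1-C/R^2-o(1)$, we have $\|A\|_F\le RF$, and some unit vector $f\in H$ has $|A^\top f|\ge F/2$. Some column $\mathbf a$ of $A$, rescaled to length $\sqrt n$, then has $|\langle f,\mathbf a\rangle|\ge\sqrt n/(2R)$. Since $f$ sums to zero,

$$\langle f,\mathbf a\rangle=\int_{\mathbb R}\langle f,\mathbf 1\{\mathbf a>t\}\rangle\,dt .$$

Because $|f_i|\le\sqrt{k/n}$, the integrand is at most $\sqrt{kn}/t^2$ in absolute value. The range $|t|>8R\sqrt k$ therefore contributes at most $\sqrt n/(4R)$. Hence some level set $U^*$ has $\Delta(U^*)\ge1/(4096kR^4)$.

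**Selection.** The candidates are independent of the held-out nodes, and all widths are at most $\log n$. By Hoeffding's inequality and a union bound, all scores are within $o(1)$ of their conditional means.

The mean score of $U^*$ is $(\delta d\psi_1/4+o(1))\Delta(U^*)$. Since $\langle x_u,\mathbf 1_U\rangle^2\le k\Delta(U)$, the mean score of any $U$, under any rule, is at most $2dk\Delta(U)$. So the selected set has $\Delta(U)\ge1/(CR^4)$.

Two blocks have fractions in $U$ that differ by at least $\sqrt{\Delta(U)}$. Matching the two labels to these blocks gives $r\le1-1/k-\sqrt{\Delta(U)}/k$. Letting $R\to\infty$ proves the theorem. ∎

#### Proof of Lemma 1

Number the positions before, between and after the $\ell$ factors of $A$ by $0,\dots,\ell$. Inserting $\Pi+(\mathrm{Id}-\Pi)$ at each position gives $A=\sum_IA_I$, where $I$ is the set of positions carrying $\mathrm{Id}-\Pi$. Up to outer factors $O$ and $O^\top$, each $A_I$ is a sum over colors of one fixed word in the letters $S,B,B^\top,Z$.

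A *run* is a maximal interval of $I$. Let $t$ count the runs containing neither $0$ nor $\ell$. Let $z$ count the letters $Z$, and let $b$ count the letters $B$ and $B^\top$. With $\vartheta=(1+\delta/4)^{-1}$, we claim that

$$E\|A_I\|_F^2\le\begin{cases}F^2C^{t+1}(\ell^2/n)^t\vartheta^z,&I\ne\{0,\dots,\ell\},\\ CF^2n\vartheta^\ell,&I=\{0,\dots,\ell\}.\end{cases}\tag{6}$$

*Step 1: reduction to independent entries.* The pairs $(B_j,Z_j)$ are independent and centered, and $A_I$ is affine in each pair. Replacing one pair by an independent centered pair with larger covariance therefore cannot decrease $E\|A_I\|_F^2$.

Since $W$ has zero diagonal, $B_j$ and $Z_j$ are uncorrelated. We have $\operatorname{Cov}(\zeta_u)\preceq(k/n)\mathrm{Id}$ and $|\sum_vW_{uv}x_v|^2\le C/n$, and each color has $O(n/K)$ endpoints. So $\operatorname{Cov}(B_j)\preceq C(nK)^{-1}\mathrm{Id}$.

For symmetric $\Theta$, centering gives $E(\zeta_u^\top\Theta\zeta_v)^2\le E\Theta_{V_uV_v}^2$. Hence

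$$\operatorname{Var}\langle\Theta,Z_j\rangle\le2\sum_{i,i'}\Omega_j(i,i')\Theta_{ii'}^2,\qquad\Omega_j(i,i')=\frac{k^2}{n^2}\sum W_{uv}^2\mathbf 1\{X_u=c_i,X_v=c_{i'}\}.$$

We may thus assume that all entries of the $B_j$ and $Z_j$ are independent centered Gaussians, subject to the symmetry of $Z_j$. The variances in $Z_j$ are $\Omega_j(i,i')$, doubled on the diagonal. All variances are at most $C/(nK)$. By Assumption 1 and symmetry, those in any row of $Z_j$ sum to $(1+o(1))d_1\psi_2/K$.

*Step 2: paths.* A *path* specifies distinct colors for the $b+z$ random letters, a node at each position of $I$, and a coordinate of $H$ for each $B$ or $B^\top$. An entry of $A_I$ is a sum over paths of a monomial in the Gaussians times a coefficient. The coefficient comes from summing over the $S$ letters, so its absolute value is at most

$$(K-b-z)_{\ell-b-z}\,\sigma^{\ell-b-z}.$$

Distinct monomials are orthogonal.

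Suppose that $R$ positions of a path repeat an earlier node. Then at most $b!\,\ell^{2R}$ paths in the same entry give the same monomial. To see this, note that all such paths visit each node equally often. First assign the $b$ variables from the $B_j$ to their letters, which fixes the first node of each run. Then follow each run from left to right. At a node visited once, there is at most one way to continue. At a node visited $x\ge2$ times, there are at most $\ell$ ways per visit, and $x\le2(x-1)$.

*Step 3: summation.* Sum $\ell^{2R}$ times the variance of the monomial over the nodes of the path.

- The first position of a run contributes at most $n+\ell^3\le2n$.
- Each later position contributes at most $(1+o(1))d_1\psi_2/K+C\ell^3/(nK)$.
- Each $B$ or $B^\top$, summed over its coordinate, contributes at most $C/(nK)$.

The $(K)_{b+z}$ choices of colors, multiplied by the squared coefficient, contribute at most $F^2((K-\ell)\sigma^2)^{-b-z}$. Altogether, by (4) and (5), each $Z$ costs

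$$(1+o(1))\frac{\psi_2}{d_1\psi_1^2}\cdot\frac K{K-\ell}\le\vartheta .$$

Each $B$ or $B^\top$ costs $C/n$, and each run gains $2n$. Unless $I$ is the full set, $b$ exceeds the number of runs by exactly $t$. Also $b\le2t+2$, so $b!\le2\ell^{2t}$. This proves (6).

*Step 4: conclusion.* An interior run is specified by one of at most $\ell$ starting points and by its length. A boundary run is specified by its length alone. The sums of $\vartheta^{z/2}$ over lengths converge. By the triangle inequality in $L^2$, the non-full sets with $t$ interior runs contribute at most $CF(C\ell^2/\sqrt n)^t$. The full set contributes $o(F)$, since $\vartheta^\ell\le n^{-2}$. Hence $E\|A\|_F^2\le CF^2$.

Only sets avoiding $0$ and $\ell$ contribute to $\Pi A\Pi$, and the nonempty ones have $t\ge1$. So $\Pi A\Pi=A_\emptyset+o_P(F)$. By (5), $A_\emptyset=(K)_\ell\,O(S/K)^\ell O^\top+o(F)$. Since $S$ is symmetric, this has norm $(1-o(1))F$. ∎

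### B.2 Regeneration of Hawkes Processes

Each cascade occupies the interval from its first event to its last. The connected components of the union of these intervals are *busy periods*. They are independent and identically distributed, and they are separated by independent $\mathrm{Exp}(\mu)$ *idle periods*.

**Lemma 2.** *The number of events in a busy period has an exponential tail, and Assumption 1 holds.*

*Proof.* Cascade sizes have exponential tails by subcriticality. For small $\epsilon$, the matrix $\int e^{\epsilon t}\gamma(t)dt$ still has spectral radius below one, so the duration $D$ of a cascade has $Ee^{\epsilon D}<\infty$.

Let $R$ be the time until all running cascades end. It decreases at unit speed and is replaced by $\max(R,D)$ at rate $\mu$. While $R>0$, the drift of $e^{\epsilon R}$ is at most $-\epsilon e^{\epsilon R}+\mu Ee^{\epsilon D}$. Thus the return times of $R$ to a bounded set have exponential tails. From that set, $R$ hits zero in bounded time with probability bounded below. So the length of a busy period has an exponential tail.

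If a busy period has more than $x$ events, then either it lasts longer than $\epsilon'x$, or the cascades born in its first $\epsilon'x$ time units contain more than $x$ events. For small $\epsilon'$, both probabilities are exponentially small in $x$.

The block process is therefore regenerative with finite mean cycle length. The cycle length is aperiodic, since it equals one with positive probability. The renewal theorem gives Assumption 1. Under $\bar P$, the busy period containing event $0$ is size-biased and the others have their usual law. ∎

For $h\ge0$, cut the event sequence at each idle period longer than $h$, and call the pieces *groups*. The groups are independent. They are identically distributed apart from the very first waiting time, and their sizes have all moments.

Let $\mathcal G_h$ be generated by the waiting times and the cuts. Given $\mathcal G_h$, the blocks in different groups are independent. Define $\rho^h,\kappa^h,q^h,J^h_{ab}$ by replacing $\mathcal T$ with $\mathcal G_h$. Then $q_u^h$ depends only on the group of $u$. In the symmetric case the same holds for $\rho^h_{uv}$, which vanishes across groups. Averages of these quantities over endpoints converge to their $\bar E$-expectations, by the renewal–reward theorem.

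The next lemma shows that revealing the cuts is asymptotically free.

**Lemma 3.** *We have $\limsup_{h\to\infty}J^h_{ab}\le J_{ab}$. In the symmetric case, $\kappa^h\to\kappa<\infty$.*

*Proof.* Call a waiting time longer than $h$ *false* if it lies inside a busy period. Reveal each whole cascade at the time of its immigrant, so that event times are stopping times. A false waiting time after an event at time $t$ requires two things. A cascade already revealed must last beyond $t+h$, and no immigrant may arrive in $(t,t+h]$. The second requirement has conditional probability $e^{-\mu h}$. So the expected number of false waiting times in a busy period is at most

$$e^{-\mu h}\,E\big[\text{size}\cdot\mathbf 1\{\text{length}>h\}\big]=o(e^{-\mu h}).$$

The busy period of event $0$ is shorter than $h$ with probability tending to one. Its group contains on average at most $2e^{\mu h}$ other busy periods, and their number is independent of their contents. Hence, with probability tending to one, the group contains no false waiting time. It is then the maximal stretch around event $0$ with no internal waiting time above $h$, and this stretch is $\mathcal T$-measurable.

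Consequently, $\rho^h_{uv}$ agrees with a uniformly bounded $\mathcal T$-measurable variable with probability tending to one. Since $\rho_{uv}$ is the $L^2$ projection of $\rho_{uv}^h$ onto $\mathcal T$, we get $\rho^h_{uv}\to\rho_{uv}$ in $L^2$. The same argument, conditioning also on $(X_v)_{v\ne u}$, gives $q_u^h\to q_u$ in $L^2$.

In the symmetric case, $\mathcal G_h\subset\mathcal G_0$ gives

$$\bar E(\rho^h_{uv})^2\le\bar E(\rho^0_{uv})^2\le\bar P(u,v\text{ share a busy period}).$$

This is summable in $v$ by Lemma 2. Dominated convergence gives $\kappa^h\to\kappa<\infty$.

In (2), the expectations of the linear terms do not depend on $h$. The product term is nonnegative. On the event $\min(q_u(a),q_u(b))>\epsilon$, it converges in $L^1$, uniformly in $s$. Thus

$$\limsup_hJ_{ab}^h\le J_{ab}+C\,\bar P\big(0<\min(q_u(a),q_u(b))\le\epsilon\big).$$

Let $\epsilon\downarrow0$. ∎

In the proofs of Theorems 2(a) and 3(b), we reveal $\mathcal G_h$ and extend the data to the end of the group containing event $L$. This adds $o(L)$ events.

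### B.3 Proof of Theorem 2

**(a)** By Lemma 3, we can choose $h$ and constants with $d\kappa^h<t_0<t_1<t_2<1$. Let $\mathcal E$ be the $\mathcal G_h$-measurable event that

$$\sum_{u<v}(\rho^h_{uv})^2\le t_0n/2\qquad\text{and}\qquad\sum_{\text{groups}}(\text{number of endpoints})^3\le Cn .$$

It has probability $1-o(1)$. Fix a realization of $\mathcal G_h$ in $\mathcal E$.

The likelihood ratio of $V$ against the null is

$$\Lambda(V)=E_{c,X}\prod_uk\mathbf 1\{c(V_u)=X_u\}.$$

Let $(c',X')$ be a conditionally independent copy of $(c,X)$, and let $n_{ab}=\#\{i:c_i=a,c'_i=b\}$. Put

$$Q(a,b)=k^2n_{ab}/n-1,\qquad|Q|^2=k^{-2}\sum_{a,b}Q(a,b)^2\le k-1 .$$

The rows and columns of $Q$ sum to zero. Expand each factor of $\Lambda$ around its null mean, which is one. The projection of $\Lambda$ onto degree at most $D$ then satisfies

$$\|\Lambda^{\le D}\|^2=E_Q\sum_{j\le D}\phi_j,\qquad\text{where}\quad\Phi(z)=\sum_j\phi_jz^j=E_{X,X'}\prod_u\big(1+zQ(X_u,X'_u)\big).$$

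The polynomial $\Phi$ factors over groups. By symmetry, $X_u$ is uniform, and the law of $X_v$ given $X_u=a$ is $\rho_{uv}^h\delta_a+(1-\rho_{uv}^h)\mathrm{Unif}$. So the factor of a group has no linear term, and its quadratic term is $z^2|Q|^2\sum_{u<v}(\rho_{uv}^h)^2$.

For a group with $s$ endpoints, let $x=sk|z||Q|$. If $x\le1$, the higher-order terms total at most $x^3$. If $x>1$, the whole factor is at most $e^x\le e^{x^3}$ in modulus. Hence there is $r_0>0$ such that

$$|\Phi(z)|\le\exp\big(t_1n|z|^2|Q|^2/2\big)\qquad\text{for complex $z$ with }|z||Q|\le r_0 .$$

Cauchy's estimate on the circle $|z|^2|Q|^2=j/(t_1n)$ gives, for $1\le j\le t_1r_0^2n$,

$$|\phi_j|\le\big(et_1n|Q|^2/j\big)^{j/2}\le(t_1/t_2)^{j/2}\,e^{t_2n|Q|^2/2}.\tag{7}$$

The table $(n_{ab})$ has probability $((n/k)!)^{2k}/(n!\prod n_{ab}!)$. For $|Q|\le r_1$ with $r_1$ small, Stirling's formula bounds this by

$$Cn^{-(k-1)^2/2}e^{-nI(Q)},\qquad I(Q)=k^{-2}\sum_{a,b}(1+Q)\log(1+Q)=(1+O(|Q|))\frac{|Q|^2}2.\tag{8}$$

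The tables lie in a lattice of dimension $(k-1)^2$. For small $r_1$, it follows that $E[e^{t_2n|Q|^2/2};|Q|\le r_1]\le C$. By (7), these tables contribute $O(1)$.

Hoeffding's inequality for sampling without replacement gives $P(|Q|>r_1)\le Ce^{-n/C}$. On that event, (7) gives $|\phi_j|\le(ek/\epsilon)^{\epsilon n/2}$ for $j\le\epsilon n$. For small $\epsilon$, its contribution tends to zero.

Thus $\|\Lambda^{\le\epsilon n}\|\le C$ on $\mathcal E$. Center $f$ so that $E_0f=0$. Cauchy–Schwarz gives $|E[f\mathbf 1_{\mathcal E}]|\le C\sqrt{\operatorname{Var}_0f}$. Also $|E[f\mathbf 1_{\mathcal E^c}]|\le o(1)|Ef|+\sqrt{\operatorname{Var}f}$. Together these prove (a).

**(b)** Run the estimator on the first $d'n/2$ events. If $r\le1-1/k-\epsilon$, one of its classes $U$ has $\Delta(U)\ge\epsilon^2/k$.

Fix a rule with $\psi_1>0$, which exists since $\kappa>0$. Let $M$ be the matrix of the remaining chunks. For each class $U$,

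$$\mathbf 1_U^\top M\mathbf 1_U=\big((d-d')\psi_1+o_P(1)\big)\,n\Delta(U)+O_P(\sqrt n)$$

under the model. The same quantity is $O_P(\sqrt n)$ under $P_0$. Reject the null if it exceeds $n^{3/4}$ for some class. ∎

### B.4 Proof of Theorem 3

**(a)** Condition on $c$ and the block process.

*Initialization.* By Assumption 1, $EG^\tau_{ii'}=\Gamma^\tau_{ii'}+o(1)$ uniformly, where

$$\Gamma^\tau_{ii'}=\frac{\bar P(\text{waiting times of }\tau,\ X_u=c_i,\ X_v=c_{i'})}{\pi_{c_i}\pi_{c_{i'}}}.$$

For large $w$, we have $\gamma_2(\Gamma^\tau)\le\sqrt k/\min_a\pi_a^2\le w$.

For sign vectors $x,x'$, the quantity $x^\top G^\tau x'/n^2$ is an average of $\lfloor\eta L/w\rfloor\gg n$ independent variables in $[-1,1]$. Hoeffding's inequality, a union bound over the $4^n$ pairs, and Grothendieck's inequality give $\gamma_2^*(G^\tau-\Gamma^\tau)=o_P(n^2)$. Therefore

$$\|\hat\Gamma^\tau-\Gamma^\tau\|_F^2\le\gamma_2(\hat\Gamma^\tau-\Gamma^\tau)\,\gamma_2^*(\hat\Gamma^\tau-\Gamma^\tau)=o_P(n^2).$$

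By (3) and martingale convergence, for large $w$ the concatenated $\Gamma^\tau$ have exactly $k$ distinct rows, at mutual distances of order $\sqrt n$. The $k$-means solution has cost $o_P(n^2)$, so all but $o_P(n)$ nodes have a center within $o(\sqrt n)$ of their true row. After relabelling, $\tilde c$ makes $o_P(n)$ errors.

*Refinement.* For a uniformly chosen position $u$ in a chunk, put $P_a(\omega)=\bar P(\omega_u=\omega,X_u=a)/\pi_a$. Each endpoint outside part 1 is mislabelled by $\tilde c$ with probability $o(1)$. So $\hat P_a\to P_a+\eta$ in probability. Condition on parts 1 and 2, on a high-probability event where these errors are $o(1)$.

Fix a node $i$ in block $a$, a block $b\ne a$, and $0<s<1$. Put $\varphi=(\hat P_b/\hat P_a)^{1-s}$, which is bounded. By Markov's inequality, the probability that $b$ scores at least as high as $a$ is at most

$$\exp\Big(-(1-s)d_3\sum_\omega(\hat P_b-\hat P_a)\Big)\ E\prod_{u\in\text{part 3}:\,V_u=i}\varphi(\tilde\omega_u).$$

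The expectation factors over chunks. Given $V_u=i$, the probability that another endpoint of the chunk equals $i$ or is mislabelled is $o(1)$. The factor of a chunk is therefore

$$1+\frac1{n_a}\sum_{u:X_u=a}(\varphi(\omega_u)-1)+o(1/n),$$

uniformly over chunks. By Assumption 1, the bound is at most $e^{-d_3(J'-o(1))}$, where

$$J'=\sum_\omega\Big[sP_a+(1-s)P_b-P_a\Big(\frac{P_b+\eta}{P_a+\eta}\Big)^{1-s}\Big].$$

As $\eta\downarrow0$, $J'$ tends to the expectation in (2), with $q_u(a)$ replaced by $\bar P(X_u=a\mid\omega_u)/\pi_a$ and likewise for $b$. As $w\to\infty$, martingale convergence gives the expectation in (2) itself.

For each pair $a,b$, choose $s$ nearly optimal. For large $w$ and small $\eta$, the conditional expectation of $r$ is then at most $ke^{-(J-\epsilon/2)d}$. Markov's inequality proves (a).

**(b)** We find many pairs of nodes whose labels can be swapped at almost no cost in likelihood. It suffices to prove the bound with $10\epsilon$ in place of $\epsilon$, for $\epsilon$ so small that eventually $(J+10\epsilon)d\le(1-\epsilon)\log n$.

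Choose $a,b$ with $J_{ab}=J$. By Lemma 3, choose $h$ with $J^h_{ab}\le J+\epsilon$. Write $q$ for $q^h$.

*An intermediate intensity.* Call $u$ *admissible* if its group has at most $R$ endpoints and $q_u(a),q_u(b)\ge1/R$. For admissible $u$, put

$$\xi_u=\log\frac{q_u(b)}{q_u(a)},\qquad\nu_u=q_u(a)^sq_u(b)^{1-s}.$$

For other $u$, set both to zero. The function $\Psi(s)=\bar E[sq_u(a)+(1-s)q_u(b)-\nu_u]$ is smooth on $[0,1]$. For large $R$, its maximum is at most $J+2\epsilon$. Direct differentiation gives

$$D_a:=\bar E\Big[\nu_u\log\frac{\nu_u}{q_u(a)}-\nu_u+q_u(a)\Big]=\Psi(s)+(1-s)\Psi'(s).$$

The analogous quantity for $b$ is $D_b=\Psi(s)-s\Psi'(s)$. Fix $s$ at a maximizer of $\Psi$. Whether it is interior or on the boundary, $D_a,D_b\le J+2\epsilon$.

*Ambiguous nodes.* Call a node $i$ in block $a$ or $b$ *ambiguous* if:

- its endpoints are admissible and lie in distinct groups;
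- it has at most $(\bar E\nu_u+1)d$ endpoints;
- $\big|\sum_{u:V_u=i}\xi_u-d\,\bar E[\nu_u\xi_u]\big|\le\epsilon d$.

Condition on $\mathcal G_h$, $X$ and $c$, and take $i$ in block $a$. The indicators $\mathbf 1\{V_u=i\}$ with $X_u=a$ are independent, with mean $1/n_a$. Tilt their means to $\nu_u/(q_u(a)n_a)$, read as zero for inadmissible $u$.

For any bounded function $\varphi_u$ of the group that does not involve $X_u$, the renewal–reward theorem gives

$$\frac1{n_a}\sum_{u:X_u=a}\varphi_u=d\big(\bar E[q_u(a)\varphi_u]+o(1)\big).$$

Under the tilt, sums of bounded weights over the endpoints of $i$ have variance $O(d)$. Two of these endpoints share a group with probability $O(d/n)$. Hence $i$ is ambiguous with tilted probability $1-o(1)$, and the log-likelihood ratio of the tilt is $d(D_a+o_P(1))$. Under the original law, $i$ is therefore ambiguous with probability at least $e^{-(J+3\epsilon)d}$. The same holds in block $b$.

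Let $Z$ count the ambiguous nodes in one of the two blocks. Resampling one $V_u$ lowers $Z$ by at most two, and only if the old or the new node was ambiguous. The Efron–Stein inequality gives $\operatorname{Var}Z\le Cd\,EZ$. Since $EZ\gg d$, with high probability both blocks contain at least $ne^{-(J+4\epsilon)d}$ ambiguous nodes.

Each ambiguous node shares a group with $O(d)$ other nodes. Greedy selection therefore gives at least $ne^{-(J+5\epsilon)d}$ disjoint pairs of ambiguous nodes, one from each block, such that no two selected nodes share a group.

*The posterior is diffuse.* Given $\mathcal G_h$ and $V$, the posterior weight of an assignment $c'$ with the prescribed sizes is proportional to

$$\prod_{\text{groups}}P\big(X_u=c'(V_u)\text{ for all $u$ in the group}\mid\mathcal G_h\big)\ \prod_u\frac1{n_{c'(V_u)}}.$$

Starting from $c$, changing one endpoint of a selected node from $a$ to $b$ multiplies this by $e^{\xi_u+o(1)}$. A change from $b$ to $a$ multiplies it by $e^{-\xi_u+o(1)}$. So swapping a selected pair multiplies the weight by at least $e^{-3\epsilon d}$, and these factors multiply across pairs. Summing over all subsets of the pairs, with high probability the true assignment has posterior probability at most

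$$(1+e^{-3\epsilon d})^{-ne^{-(J+5\epsilon)d}}\le p:=\exp\big(-ne^{-(J+9\epsilon)d}\big).$$

Put $x=e^{-(J+10\epsilon)d}$. At most $k!(ek/x)^{xn}=k!\,e^{O(dxn)}$ assignments are within error $x$ of any given estimate. Therefore

$$P(r\le x)\le o(1)+k!\,e^{O(dxn)}\,p\longrightarrow0 .$$

The statements on exact recovery follow because $r<1/n$ holds exactly when $r=0$. ∎

### B.5 Proofs for the Block Hawkes Model

#### Separation

Suppose (3) fails for $a\ne b$. Let $\lambda_a$ be the stationary rate of events sent by block $a$, and take $u$ to be a sender. Summing over $b'$ and taking expectations gives $\lambda_a/\pi_a=\lambda_b/\pi_b$.

Now take $b'=a$, and sum over the senders $v$ in the unit of time after $u$. It follows that block $a$ sends equally many events, on average, after a typical event sent by $a$ and after a typical event sent by $b$. The second mean is $\lambda_a$, by independence of the block pairs. The first is larger, by self-excitation. This is a contradiction. ∎

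#### Proof of Theorem 4

With a common kernel, the cascades receive independent block pairs, independently of all times and parentage. Each such pair $(a,b)$ has $Eg(a,b)=\theta$. The size $j$ of a cascade has $Ej=(1-m)^{-1}$ and $Ej^2=(1-m)^{-3}$.

**(a)** The two endpoints of event $0$ have $\rho=\theta$. Between events $0$ and $e$, we have $\rho=p_e$ for endpoints in the same role and $\rho=\theta p_e$ for opposite roles. This gives the formula. The bounds follow from

$$0<\sum_{e\ne0}\bar Ep_e^2\le\sum_{e\ne0}\bar Ep_e=\frac{Ej^2}{Ej}-1=(1-m)^{-2}-1 .$$

As $\beta\to\infty$, with probability tending to one, the cascade of event $0$ consists exactly of the events within time $\beta^{-1/2}$ of it. So $\bar Ep_e(1-p_e)\to0$, and the cascade occupies consecutive indices. For each $R$,

$$\liminf_{\beta\to\infty}\sum_{0<|e|\le R}\bar Ep_e^2\ge E\min(j^*-1,R),$$

where $j^*$ is the size-biased cascade size. Let $R\to\infty$.

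**(b)** Reveal the times and the cascades, and repeat the calculation of Appendix B.3 without truncating the degree. Code the blocks by $\pm1$, so that $Q(a,b)=xab$ with $x=\langle c,c'\rangle/n$.

A cascade with $j$ observed events contributes the factor $\mathrm{ev}^2+\theta^2\mathrm{od}^2$ to $\Phi(1)$, where $\mathrm{ev}$ and $\mathrm{od}$ are the even and odd parts of $(1+x)^j$. Comparing coefficients gives $\mathrm{ev}\le e^{j(j-1)x^2/2}$ and $|\mathrm{od}|\le j|x|\,\mathrm{ev}$. The factor is therefore at most

$$\exp\big(x^2((1+\theta^2)j^2-j)\big).$$

By the law of large numbers, with high probability $\Phi(1)\le e^{tnx^2/2}$ for a constant $t$ with $d\kappa_\infty<t<1$.

For two blocks, $I(Q)\ge x^2/2$ for all $x$. Outside the range of (8), the bound $\mathrm{poly}(n)e^{-nI(Q)}$ on the probability of a table still holds. So $Ee^{tnx^2/2}=O(1)$. The likelihood ratio thus has bounded second moment on a high-probability event, and no test has vanishing errors. This holds for every $d<1/\kappa_\infty$, so Theorem 2(b) rules out weak recovery in that range.

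**(c)** Let $N$ be the count matrix, and let $T_{ab}$ be the number of events in block pair $(a,b)$. Given $c$ and $T$, the matrix $N$ has the same law under the model and under $P_0$. Under $P_0$, the totals are multinomial with $k^2$ equal cells. The method of types and the inequality $\mathrm{KL}\le\chi^2$ give

$$I(c;N)\le E[-\log P_0(T)]\le k^2\log(L+1)+\frac{k^2}L\sum_{a,b}\operatorname{Var}T_{ab}.$$

The first $L$ events belong to the first $L$ cascades, whose block pairs are independent and uniform. So $\operatorname{Var}T_{ab}\le L\,Ej^2$, and $I(c;N)=O(\log(L+1))=o(n)$.

An estimate independent of $c$ has $r\le1-1/k-\epsilon$ with probability $e^{-\Omega(n)}$. Fano's inequality therefore gives $P(r\le1-1/k-\epsilon)\to0$ for every function of $N$ and every $\epsilon>0$. ∎
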